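# Rearrangement inequalities and two-sided bounds for some optimal investment problems with frictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider utility maximization from terminal wealth with bounded deterministic coefficients, a compact convex constraint set and a concave friction term. We ask whether the order in which market conditions occur affects the value; for power utility it does not. We prove that an order is best for all concave nondecreasing utilities of polynomial growth if and only if the variance chosen by power investors is log-submodular in time and risk aversion. For one stock with a positive risk premium, a leverage bound and no other friction, this means that the Merton ratio is nonincreasing. We also show that the map from utilities to initial values determines the variance profile up to a change of clock. As an application, we take independent stocks with constant coefficients and separable, suitably ordered frictions. Splitting over the stocks in opposite orders, with exact substeps, then gives upper and lower bounds of order one with explicit constants.

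## 1. Introduction

We study how the value of an optimal investment problem depends on the chronological order of its coefficients. The model is that of Cuoco and Liu [5], with deterministic time-dependent coefficients, as in the numerical analysis of Picarelli and Reisinger [17].

The error bounds in [17] rest on comparisons whose sign is known for every utility. Restricting the primal controls lowers the value, and restricting the dual controls raises the dual value. The scheme itself is a product of one-period operators, each carrying the coefficients of its own date. It is natural to ask what happens when the periods are permuted. Does the value change, and can the change have the same sign for every investor? We answer these questions for the continuous-time problem.

The explicitly solvable cases give no hint of such an effect. Without constraints or frictions, the value depends only on the time integrals of the interest rate and of the squared market price of risk (see [9]). With frictions and power utility, it again depends on a single time integral.

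The main contribution of this paper is a characterization of the orders on which all investors agree. Let $\psi(t,R)$ be the instantaneous variance of returns chosen at time $t$ by an investor with constant relative risk aversion $R$. Under assumptions (H1) to (H3) below, we prove the following.

- A market is at least as good as each of its rearrangements, for every utility, if and only if $\psi$ is log-submodular. The order is irrelevant for every utility if and only if $\psi$ is the product of a function of $t$ and a function of $R$ (Theorem 4.3).
- Two markets have the same value for every utility if and only if they have the same value for logarithmic utility and the same cumulative variance profiles up to a change of clock (Theorem 4.2).
- Splitting over $d$ independent stocks with constant coefficients, ordered as in (H4), encloses the value from both sides. With step $h$ and exact substeps, each error is at most the effect of changing the horizon by $(d-1)h$ (Theorem 5.1).

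For instance, an investor who holds one stock and cannot borrow wants the periods with a high ratio $(b-r)/\sigma^2>0$ to come first, whatever her utility.

One extreme case of the first result is elementary. If the optimal strategy in some period does not depend on wealth, then that period is best placed first, as one sees by exchanging a supremum and an expectation. This is the classical value of flexibility, whose effect on risk taking is studied in [7]. The argument does not apply when the strategy reacts to wealth in both periods.

To our knowledge, the general question has not been considered. The simulations in [14] shuffle realized market states and record the effect on the portfolio. The dominance results in [15] compare the deflators of one market. Inverse investment problems, as in [8], recover the utility in a known market. For operator splitting of Bellman equations, Barles and Jakobsen [1] obtain fractional orders, different on the two sides, for general data in any space dimension; see also [3]. Our class is narrower, but we obtain order one and the sign of the error.

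We work with the quasilinear equation for risk aversion, derived for constrained problems by Kilianová and Ševčovič [11]. Relating the commutation of semigroups to a bracket of Hamiltonians is familiar for first order equations [2]. The new point is that here the bracket is a function of risk aversion multiplied by a square, see (3.5), so that its sign can be read from the coefficients. We also use the exchange argument of Smith's scheduling rule [18] and elementary single crossing arguments from total positivity [10].

Section 2 contains the assumptions and a verification lemma. Section 3 gives a sufficient condition for one market to dominate another. Section 4 gives a necessary condition and the two characterizations. The splitting bounds are proved in Section 5, examples follow in Section 6, and Section 7 concludes. A smoothing argument is deferred to Appendix A.

## 2. Standing assumptions and preliminary results

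Let $B$ be a $d$-dimensional Brownian motion with its augmented filtration. For a progressively measurable control $\alpha$ with values in $A\subset\mathbb R^d$, wealth evolves on $[0,T]$ according to
$$
dX_t=X_t\big(\mu(t,\alpha_t)\,dt+\alpha_t^\top\sigma(t)\,dB_t\big),\qquad X_0=x>0,
$$
where $\mu(t,a)=r(t)+a^\top(b(t)-r(t)\mathbf 1)+g(t,a)$. The value at time zero is
$$
v_U(x)=\sup_\alpha\mathbb E[U(X_T)].
$$
Throughout, a *market* is a tuple $\mathcal M=(T,d,A,r,b,\sigma,g)$ satisfying (H1) and (H2), and a *utility* is a function satisfying (H3).

**(H1)** $A$ is compact and convex, and $0\in A$.

**(H2)** $r,b,\sigma,g$ are bounded and Borel. For each $t$, $g(t,\cdot)$ is continuous and concave, with $g(t,0)=0$.

**(H3)** $U:(0,\infty)\to\mathbb R$ is concave and nondecreasing, and $|U(x)|\le C(x^n+x^{-n})$ for some $C,n$.

Up to closing $A$, this includes the setting of [17]. We need neither ellipticity nor regularity in time. All positive and negative moments of $X$ are bounded uniformly in $\alpha$, so $v_U$ is finite and continuous.

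For two markets, possibly with different $T$, $d$ and $A$, we write
$$
\mathcal M_0\preceq\mathcal M_1\quad\text{if}\quad v_U^0\le v_U^1\text{ on }(0,\infty)\text{ for every utility }U.
$$

For $R>0$, define
$$
F(t,R)=\max_{a\in A}\Big\{\mu(t,a)-\frac R2|\sigma(t)^\top a|^2\Big\}.
$$
Let $a^*(t,R)$ be a Borel selection of maximizers, and put $s=\sigma^\top a^*$ and $\psi=|s|^2$. A version of the first part of the next lemma is in [11].

**Lemma 2.1.** *The vector $s$ does not depend on the selection and is locally Lipschitz in $R$, uniformly in $t$. One has $F_R=-\psi/2$. Moreover, $\psi$ is nonincreasing and $R^2\psi$ is nondecreasing in $R$.*

*Proof.* Fix $t$. Let $a,a'$ be maximizers for $R,R'$, with vectors $s,s'$. Comparing $a$ with $a+\varepsilon(a'-a)$ and using concavity gives $\mu(t,a')-\mu(t,a)\le Rs\cdot(s'-s)$. Adding the symmetric inequality, we get
$$
(Rs-R's')\cdot(s-s')\le0.
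$$
Hence $R'|s-s'|\le|R-R'|\,|s|$, which proves uniqueness and the Lipschitz bound. The formula for $F_R$ follows from
$$
-\tfrac12|s|^2(R'-R)\le F(t,R')-F(t,R)\le-\tfrac12|s'|^2(R'-R).
$$
By the Cauchy–Schwarz inequality, we also have $(R|s|-R'|s'|)(|s|-|s'|)\le0$. For $R<R'$ this forces $|s|\ge|s'|$ and $R|s|\le R'|s'|$. ∎

In particular, $\psi(t,\cdot)$ is either positive or identically zero. We set
$$
\Lambda(R)=\int_0^TF(t,R)\,dt,\qquad \Sigma(t,R)=\int_0^t\psi(t',R)\,dt',\qquad S(R)=\Sigma(T,R)=-2\Lambda'(R).
$$

We use the variable $\xi=\log x$, in which the relative risk aversion of a function $u$ is $\mathsf R[u]=1-u_{\xi\xi}/u_\xi$. Call $u(t,\xi)$ *regular* if:

- it is a smooth function of $\xi$ and of finitely many Lipschitz functions of $t$;
- $u_\xi>0$, and $u,u_t,u_\xi$ are $O(e^{C|\xi|})$;
- $\mathsf R[u]$ stays in a compact subset of $(0,\infty)$ and is Lipschitz in $\xi$, uniformly in $t$.

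**Lemma 2.2.** *Let $u$ be regular, with $u(T,\xi)=U(e^\xi)$. Suppose that, for a bounded Borel function $E$,*
$$
|u_t+u_\xi F(t,\mathsf R[u])|\le E(t)\,u_\xi\qquad\text{for a.e. }t\text{ and all }\xi.
$$
*Then $u(0,\xi-\eta)\le v_U(e^\xi)\le u(0,\xi+\eta)$, where $\eta=\int_0^TE\,dt$.*

*Proof.* Put $u^\pm(t,\xi)=u(t,\xi\pm\int_t^TE)$. By Itô's formula, the drift of $u^\pm(t,\log X_t)$ is
$$
u^\pm_t+u^\pm_\xi\Big(\mu(t,\alpha_t)-\tfrac12\mathsf R[u^\pm]\,|\sigma^\top\alpha_t|^2\Big),
$$
and the stochastic integral is a martingale. For $u^+$ the drift is nonpositive under every control.

For $u^-$ it is nonnegative under the feedback $a^*(t,\mathsf R[u^-])$. This feedback is admissible. Indeed, $s$ and $\mu(t,a^*)=F+R\psi/2$ are locally Lipschitz in $R$, so the equation for $\log X$ has a strong solution. Taking expectations proves both bounds. ∎

Let $U_R(x)=x^{1-R}/(1-R)$, with $U_1=\log$. Applying the lemma to $u=U_R(\exp(\xi+\int_t^TF(t',R)\,dt'))$ gives
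$$
v_{U_R}(x)=U_R\big(xe^{\Lambda(R)}\big).\tag{2.1}
$$
We therefore call two markets *power-equivalent* if they have the same function $\Lambda$.

Let $\mathcal U_0$ be the class of smooth utilities with $U'>0$ for which $-xU''/U'$ is positive and, outside a compact subset of $(0,\infty)$, equals a constant in $(0,1)$.

**Lemma 2.3.** *If $v_U^0\le v_U^1$ for all $U\in\mathcal U_0$, then $\mathcal M_0\preceq\mathcal M_1$.*

*Proof.* Let $U$ be a utility. Its right derivative is nonnegative, nonincreasing and at most $C(1+x^{-n-1})$. Freeze this derivative outside $[1/j,j]$ and mollify it in $\log x$ at scale $1/j$, obtaining $y_j$. For $j\ge2$, define $U_j(1)=U(1)$ and $U_j'=x^{-1/j}(y_j+1/j)$.

Then $U_j\in\mathcal U_0$, and $U_j\to U$ locally uniformly with a common polynomial bound. The moment bounds give $v_{U_j}\to v_U$ in both markets. ∎

The members of $\mathcal U_0$ satisfy the assumptions on the utility in [17]. Hence $\preceq$ is unchanged if only the utilities of that paper are admitted.

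## 3. A comparison result

Let $\mathcal M_0,\mathcal M_1$ be power-equivalent, so that they share the function $S$. If $S\equiv0$, then $F$ does not depend on $R$ for a.e. $t$. By Lemma 2.2, both values equal $U(xe^{\Lambda(1)})$ for $U\in\mathcal U_0$, and by Lemma 2.3 they agree for all utilities. In the constructions below we therefore assume $S>0$.

### 3.1. The distribution of risk over time

Let $\mathcal R$ be the set of $R$ at which, in both markets, $\psi(t,\cdot)$ is differentiable for a.e. $t$. By Fubini's theorem, $\mathcal R$ has full measure. For $R\in\mathcal R$, dominated convergence and Lemma 2.1 give
$$
\Sigma_R(t,R)=\int_0^t\psi_R(t',R)\,dt'\quad\text{for all }t,\qquad -\frac2R\psi\le\psi_R\le0.
$$

In either market, let $k(t,R)=\Sigma(t,R)/S(R)$ be the fraction of the total variance borne by time $t$. For $t<t'$ and $R\in\mathcal R$, the last bounds imply
$$
|k_R(t',R)-k_R(t,R)|\le\frac2R\big(k(t',R)-k(t,R)\big).
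$$
Thus there is a unique function $\Phi(R,\cdot)$ on $[0,1]$ such that
$$
k_R(t,R)=\Phi(R,k(t,R)).\tag{3.1}
$$
It is $(2/R)$-Lipschitz and vanishes at $0$ and $1$. It is jointly Borel, since the first time at which $k(\cdot,R)$ reaches a given level is Borel. We set $\Phi=0$ if $R\notin\mathcal R$ or $k\notin[0,1]$.

Let $K(c,R)$ solve $K_R=\Phi(R,K)$ with $K(c,1)=c$. Uniqueness for this ordinary differential equation gives
$$
\Sigma(t,R)=S(R)K(c(t),R),\qquad c(t):=k(t,1).\tag{3.2}
$$
The clock $c$ is Lipschitz and nondecreasing, and maps $[0,T]$ onto $[0,1]$.

### 3.2. The case of smooth coefficients

Fix $U\in\mathcal U_0$. Let $J\subset(0,\infty)$ be a compact interval whose interior contains $1$ and the range $J_U$ of $-xU''/U'$.

In this subsection only, $S>0$ is any smooth function on $J$, and $\Phi_0,\Phi_1$ are any smooth functions on $J\times[0,1]$ vanishing at $k=0,1$. For $\lambda\in[0,1]$, let $K^\lambda$ be the flow, as above, of $\Phi_\lambda=(1-\lambda)\Phi_0+\lambda\Phi_1$. Then $K^\lambda_c>0$. Put
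$$
F^\lambda(c,R)=-\frac12\int_1^RS(R')K^\lambda_c(c,R')\,dR'.\tag{3.3}
$$

**Proposition 3.1.** *For each $\lambda$, the problem*
$$
u_c+u_\xi F^\lambda(c,\mathsf R[u])=0\quad\text{on }[0,1]\times\mathbb R,\qquad u(1,\xi)=U(e^\xi),
$$
*has a smooth regular solution $u^\lambda$ with $\mathsf R[u^\lambda]\in J_U$. If $\Phi_0\le\Phi_1$, then $u^0(0,\cdot)\le u^1(0,\cdot)$.*

*Proof.* We omit the index $\lambda$ where possible.

*Step 1: existence.* Consider the equation
$$
\rho_c=\partial_\xi^2F(c,\rho)+\partial_\xi\big((1-\rho)F(c,\rho)\big),\qquad\rho(1,\cdot)=\mathsf R[U\circ\exp].\tag{3.4}
$$
As $F_R<0$ on $[0,1]\times J$, it is uniformly parabolic in reversed time once the coefficients are suitably extended outside $J$.

We use the following classical fact ([12, Chapter V, Theorem 8.1] and the Schauder estimates). A uniformly parabolic equation $\rho_\tau=(a(\tau,\rho)\rho_\xi+f(\tau,\rho))_\xi$, whose coefficients and initial datum are bounded with all their derivatives, has a solution that is bounded with all its derivatives on finite time intervals. The bounds depend only on the interval, the ellipticity and the bounds on the data. Here they are therefore uniform in $\lambda$. Since constants solve the equation in (3.4), the maximum principle gives $\rho\in J_U$.

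Define $p>0$ and then $u$ by
$$
(\log p)_\xi=1-\rho,\qquad(\log p)_c=-(1-\rho)F-\partial_\xi F,\qquad u_\xi=p,\qquad u_c=-pF,
$$
where $F=F(c,\rho)$. The first pair of equations is compatible by (3.4), and the second pair by the first. The constants of integration can be chosen so that $u(1,\xi)=U(e^\xi)$. This is the required solution.

*Step 2: the bracket.* The Hamiltonian $H(c,p,q)=pF(c,1-q/p)$ is smooth and homogeneous of degree one on the convex cone $\{p>0,\ 1-q/p\in J\}$. The linearization of the equation at $u$ is
$$
\mathcal L\varphi=\varphi_c+\big(F+(1-\rho)F_R\big)\varphi_\xi-F_R\varphi_{\xi\xi}.
$$
Differentiating the equation in $\xi$ gives $\mathcal Lp=0$. As $p_\xi=(1-\rho)p$, it follows that $\mathcal L(p\varphi)=p\,\mathcal L'\varphi$, where
$$
\mathcal L'\varphi=\varphi_c+\big(F-(1-\rho)F_R\big)\varphi_\xi-F_R\varphi_{\xi\xi}.
$$
Equation (3.4) reads $\mathcal L'\rho=F_{RR}\rho_\xi^2$. Hence, for any smooth $G(c,R)$,
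$$
\mathcal L\big(pG(c,\rho)\big)=p\Big[G_c+\big(G_RF_{RR}-F_RG_{RR}\big)\rho_\xi^2\Big].\tag{3.5}
$$

We choose
$$
G(c,R)=\frac12\int_1^RS(R')\,\partial_\lambda K(c,R')\,dR'.
$$
Then $G_c=-\partial_\lambda F$. Also $G=0$ at $c=0$ and $c=1$, because $K(0,\cdot)=0$ and $K(1,\cdot)=1$ for every $\lambda$. The variational equations of the flow are
$$
(K_c)_R=(\partial_k\Phi_\lambda)K_c,\qquad(\partial_\lambda K)_R=(\partial_k\Phi_\lambda)\,\partial_\lambda K+\Phi_1-\Phi_0.
$$
Since $G_R/F_R=-\partial_\lambda K/K_c$, they give
$$
G_RF_{RR}-F_RG_{RR}=F_R^2\Big(\frac{\partial_\lambda K}{K_c}\Big)_R=\frac14S^2K_c\,(\Phi_1-\Phi_0)(R,K)\ge0.
$$
Consequently,
$$
\mathcal L(pG)+p\,\partial_\lambda F\ge0.\tag{3.6}
$$

*Step 3: comparison.* Let $\delta=1/n$ and $\lambda\le1-\delta$, and put $\hat u=u^\lambda+\delta\,pG(c,\rho)$. The first two $\xi$-derivatives of $pG$ are $O(p)$, uniformly in $\lambda$. For large $n$ we thus have $\hat u_\xi=p(1+O(\delta))$ and $\mathsf R[\hat u]\in J$. Taylor's formula, homogeneity and (3.6) give
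$$
\hat u_c+H^{\lambda+\delta}(c,\hat u_\xi,\hat u_{\xi\xi})=\delta\big(\mathcal L(pG)+p\,\partial_\lambda F\big)+O(\delta^2)p\ge-C\delta^2\hat u_\xi.
$$
So $\hat u(c,\xi-C\delta^2(1-c))$ is a subsolution of the problem with index $\lambda+\delta$, and it has the correct terminal value.

Let $\Delta$ be this subsolution minus $u^{\lambda+\delta}$. Integrating the gradient of $H^{\lambda+\delta}$ along segments of the cone, we find $\Delta_c+a_2\Delta_{\xi\xi}+a_1\Delta_\xi\ge0$, with bounded continuous coefficients and $\inf a_2>0$. The function $\Delta$ grows at most exponentially and vanishes at $c=1$. The maximum principle [6, Chapter 2] gives $\Delta\le0$. At $c=0$ this reads
$$
u^\lambda(0,\xi-C\delta^2)\le u^{\lambda+\delta}(0,\xi).
$$
After $n$ steps we have $u^0(0,\xi-C/n)\le u^1(0,\xi)$. Let $n\to\infty$. ∎

### 3.3. The general case

**Theorem 3.2.** *Let $\mathcal M_0,\mathcal M_1$ be power-equivalent markets. Suppose that, for all times $t_0,t_1$ and all $0<R<R'$,*
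$$
\Sigma_1(t_1,R)\ge\Sigma_0(t_0,R)\quad\Longrightarrow\quad\Sigma_1(t_1,R')\ge\Sigma_0(t_0,R').\tag{3.7}
$$
*Then $\mathcal M_0\preceq\mathcal M_1$.*

*Proof.* We may assume $S>0$ and, by Lemma 2.3, $U\in\mathcal U_0$.

Given $R\in\mathcal R$ and $k\in[0,1]$, choose $t_i$ with $k_i(t_i,R)=k$. The function $k_1(t_1,\cdot)-k_0(t_0,\cdot)$ vanishes at $R$ and, by (3.7), is nonnegative to its right. Hence $\Phi_0\le\Phi_1$.

Let $\chi_\varepsilon\ge0$ be a standard mollifier on $\mathbb R^2$, supported in the ball of radius $\varepsilon$. On $J\times[0,1]$, put
$$
\Phi_i^\varepsilon(R,k)=(\Phi_i*\chi_\varepsilon)\big(R,(1+2\varepsilon)k-\varepsilon\big).\tag{3.8}
$$
These functions are smooth and ordered, and vanish at $k=0,1$. Take smooth $S^\varepsilon>0$ converging to $S$ uniformly on $J$. Let $F^{i,\varepsilon}$ and $u^{i,\varepsilon}$ be given by (3.3) and Proposition 3.1 for these data, with $\lambda=i$.

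In market $i$, the function
$$
u^{i,\varepsilon}\Big(c_i(t),\ \xi+\int_t^{T_i}F_i(t',1)\,dt'\Big)
$$
is regular. It satisfies the hypothesis of Lemma 2.2 with
$$
E_i^\varepsilon(t)=\max_{R\in J}\big|F_i(t,R)-F_i(t,1)-\dot c_i(t)F^{i,\varepsilon}(c_i(t),R)\big|.\tag{3.9}
$$
Writing $\eta_i=\int E_i^\varepsilon\,dt$, we obtain
$$
v_U^0(e^{\xi-\eta_0})\le u^{0,\varepsilon}(0,\xi+\Lambda(1))\le u^{1,\varepsilon}(0,\xi+\Lambda(1))\le v_U^1(e^{\xi+\eta_1}).
$$
By Lemma A.1, $\eta_0,\eta_1\to0$ as $\varepsilon\to0$. The continuity of the value functions completes the proof. ∎

## 4. Dependence on the order of the coefficients

### 4.1. A necessary condition

By (2.1), power utilities cannot detect the order. Their perturbations detect it at second order. For $R\in\mathcal R$, define
$$
\Theta(R,z)=-\int_0^T\psi_R(t,R)\,e^{z\Sigma(t,R)}\,dt.
$$

**Proposition 4.1.** *If $\mathcal M_0,\mathcal M_1$ are power-equivalent and $\mathcal M_0\preceq\mathcal M_1$, then $\Theta_0(R,z)\le\Theta_1(R,z)$ for all $R\in\mathcal R$ and $z>0$.*

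*Proof.* Fix $R\in\mathcal R$ and omit it from $\psi,\psi_R,\Sigma,S$. Put $\gamma=1-R$ and $D=\partial_y^2+\gamma\partial_y$. Let $P_a=e^{aD/2}$, acting on trigonometric polynomials.

Let $\omega=\sqrt z$. As $-\omega^2+i\gamma\omega\ne0$, there are real trigonometric polynomials with $Df=\cos\omega y$ and with $Df=\sin\omega y$. Let $f$ be either of them. For small $\delta>0$,
$$
U^\delta(x)=U_R(x)+\delta x^\gamma f(\log x)
$$
is a utility.

In either market, define
$$
\varphi_1(t)=P_{S-\Sigma(t)}f,\qquad\varphi_2(t)=-\frac14\int_t^T\psi_R(t')\,P_{\Sigma(t')-\Sigma(t)}\big[(D\varphi_1(t'))^2\big]\,dt'.
$$
These are trigonometric polynomials in $y$ with coefficients that are Lipschitz in $t$. For a.e. $t$, they satisfy
$$
\partial_t\varphi_1+\tfrac12\psi D\varphi_1=0,\qquad\partial_t\varphi_2+\tfrac12\psi D\varphi_2=\tfrac14\psi_R(D\varphi_1)^2.
$$
Set $\varphi=\delta\varphi_1+\delta^2\varphi_2$ and
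$$
u(t,\xi)=U_R(e^y)+e^{\gamma y}\varphi(t,y),\qquad y=\xi+\int_t^TF(t',R)\,dt'.
$$
With $Q=1+\varphi_y+\gamma\varphi$, we have $u_\xi=e^{\gamma y}Q$ and $\mathsf R[u]-R=-D\varphi/Q$. So $u$ is regular for small $\delta$, with terminal value $U^\delta(e^\xi)$.

Let $\mathrm{rem}(t,\cdot)$ be the remainder in the second order Taylor expansion of $F(t,\cdot)$ at $R$. Then
$$
u_t+u_\xi F(t,\mathsf R[u])=e^{\gamma y}\Big[\varphi_t+\frac12\psi D\varphi-\frac{\psi_R(D\varphi)^2}{4Q}\Big]+u_\xi\,\mathrm{rem}(t,\mathsf R[u]).
$$
The bracket is $O(\delta^3)$ uniformly. The maximum of $|\mathrm{rem}(t,\cdot)|$ on $[R-C\delta,R+C\delta]$ is $O(\delta^2)$ uniformly in $t$ by Lemma 2.1. It is $o(\delta^2)$ for a.e. $t$, because $R\in\mathcal R$. By dominated convergence, Lemma 2.2 applies with $\eta=o(\delta^2)$. Thus, with $y=\xi+\Lambda(R)$,
$$
v_{U^\delta}(e^\xi)=U_R(e^y)+\delta e^{\gamma y}P_Sf(y)+\delta^2e^{\gamma y}\varphi_2(0,y)+o(\delta^2).
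$$

The first two terms agree in the two markets, so $\varphi_2(0,y)$ is at least as large in $\mathcal M_1$ as in $\mathcal M_0$. Finally,
$$
(P_a\cos\omega y)^2+(P_a\sin\omega y)^2=e^{-za}.
$$
Hence the sum of $\varphi_2(0,y)$ over the two choices of $f$ is $\frac14e^{-zS}\Theta(R,z)$. ∎

### 4.2. Markets with the same value

**Theorem 4.2.** *Two markets satisfy $v_U^0=v_U^1$ for every utility $U$ if and only if $\Lambda_0(1)=\Lambda_1(1)$ and*
$$
\{\Sigma_0(t,\cdot):0\le t\le T_0\}=\{\Sigma_1(t,\cdot):0\le t\le T_1\}\tag{4.1}
$$
*as sets of functions on $(0,\infty)$.*

*Proof.* Suppose that the values agree. By (2.1), the markets are power-equivalent. If $S\equiv0$, both sets are $\{0\}$. Otherwise (3.1) gives $\Sigma_R=S'k+S\Phi(R,k)$ for $R\in\mathcal R$. Changing variables from $t$ to $k$ and integrating by parts, we obtain
$$
\Theta(R,z)=-S'\int_0^1e^{zSk}\,dk+zS^2\int_0^1e^{zSk}\Phi(R,k)\,dk.\tag{4.2}
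$$
Proposition 4.1, used in both directions, and the uniqueness of Laplace transforms give $\Phi_0=\Phi_1$. By (3.2), both sets in (4.1) equal $\{S\,K(c,\cdot):0\le c\le1\}$.

Conversely, the largest elements of the two sets are $S_0$ and $S_1$. Thus $\Lambda_0'=\Lambda_1'$, and the markets are power-equivalent. By Lemma 2.1, the difference of two elements of the common set is identically zero or has a strict constant sign. So (3.7) holds in both directions, and Theorem 3.2 applies. ∎

**Remark 1.** If $\psi_0,\psi_1>0$, condition (4.1) says that $\Sigma_1(t,\cdot)=\Sigma_0(\vartheta(t),\cdot)$ for an increasing homeomorphism $\vartheta$, the same for all $R$.

### 4.3. Rearrangements

A *rearrangement* of $\mathcal M$ is a market with the same $T,d,A$ in which the map $t\mapsto(r(t),b(t),\sigma(t),g(t,\cdot))$ has the same distribution under Lebesgue measure. Permutations of finitely many time intervals are examples. A rearrangement is power-equivalent to $\mathcal M$. It also preserves the joint distribution of $\psi(\cdot,R)$ and $\psi(\cdot,R')$, since these are Borel functions of the coefficients.

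**Theorem 4.3.** *For a market $\mathcal M$, the following are equivalent.*

(i) *$\mathcal M'\preceq\mathcal M$ for every rearrangement $\mathcal M'$.*

(ii) *$\mathcal M'\preceq\mathcal M$ whenever $\mathcal M'$ is obtained by exchanging two adjacent time intervals.*

(iii) *$\psi$ is log-submodular: for all $0<R<R'$ and a.e. pair $t<t'$,*
$$
\psi(t,R)\,\psi(t',R')\le\psi(t,R')\,\psi(t',R).
$$

*The equivalence also holds with $\preceq$ and $\le$ reversed. In particular, all rearrangements have the same value for every utility if and only if there are functions $f_1,f_2$ with $\psi(t,R)=f_1(t)f_2(R)$ for a.e. $t$ and all $R$.*

*Proof.* Clearly (i) implies (ii).

*(iii) implies (i).* Put $\mathcal M_1=\mathcal M$ and $\mathcal M_0=\mathcal M'$. Fix $t_0,t_1$ and $R<R'$. Let $q\ge0$ be the essential supremum of $\psi_1(t,R')/\psi_1(t,R)$ over $\{t>t_1:\psi_1(t,R)>0\}$, with $q=0$ if this set is null.

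By (iii), $\psi_1(t,R')-q\psi_1(t,R)$ is nonnegative a.e. before $t_1$ and nonpositive a.e. after $t_1$. Therefore
$$
\begin{aligned}
\Sigma_1(t_1,R')-q\Sigma_1(t_1,R)&=\int_0^T\big(\psi_1(t,R')-q\psi_1(t,R)\big)^+dt\\
&=\int_0^T\big(\psi_0(t,R')-q\psi_0(t,R)\big)^+dt\\
&\ge\Sigma_0(t_0,R')-q\Sigma_0(t_0,R).
\end{aligned}
$$
This gives (3.7), and Theorem 3.2 applies.

*(ii) implies (iii).* Exchanging intervals does not alter the set $\mathcal R$. Fix $R\in\mathcal R$ and write $w=-\psi_R$. At $z=0$, $\Theta$ equals $-S'(R)$ in both markets. We may thus differentiate the inequality of Proposition 4.1 at $z=0$. It shows that no exchange increases
$$
\iint_{t<t'}\psi(t,R)\,w(t',R)\,dt\,dt'.
$$
For adjacent intervals $I<I'$, this means
$$
\int_I\psi\int_{I'}w\ \ge\ \int_{I'}\psi\int_Iw.\tag{4.3}
$$

The same inequality holds for nonadjacent intervals. Indeed, $0\le w\le2\psi/R$, so it is trivial unless $\int\psi>0$ on both intervals. If $\int\psi>0$ on the gap as well, compare the three ratios $\int w/\int\psi$. Otherwise, merge the gap with $I$.

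Lebesgue differentiation now gives $\psi(t,R)w(t',R)\ge\psi(t',R)w(t,R)$ for a.e. $t<t'$. By Fubini's theorem, for a.e. pair $t<t'$ at which both profiles are positive,
$$
\partial_R\log\psi(t',R)\le\partial_R\log\psi(t,R)\quad\text{for a.e. }R.
$$
Integration gives (iii), which is trivial if one of the profiles vanishes.

*The reversed statement.* In the first argument, take $\mathcal M_0=\mathcal M$, define $q$ from the times before $t_0$, and use negative parts. In the second, reverse the inequalities that come from Proposition 4.1.

Both versions of (iii) hold exactly when it is an equality. If $S>0$, integrating the equality in $t'$ gives $\psi(t,R)=\psi(t,1)S(R)/S(1)$ for a.e. $t$, first for rational $R$ and then for all $R$. The converse and the case $S\equiv0$ are immediate. ∎

**Remark 2.** Where $\psi>0$, the quantity $-R\psi_R/(2\psi)\in[0,1]$ is the elasticity of the exposure $|s|$ with respect to risk aversion. Condition (iii) places the less elastic periods first.

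Consider two periods $\mathrm I,\mathrm{II}$ with constant coefficients and positive profiles. Then (4.3) is needed only for the exchange of these periods. Hence all investors weakly prefer the order $(\mathrm I,\mathrm{II})$ to $(\mathrm{II},\mathrm I)$ if and only if $\psi_{\mathrm{II}}/\psi_{\mathrm I}$ is nonincreasing.

## 5. Splitting-based error bounds

We now use Theorem 3.2 to enclose the value of a problem with $d$ stocks between values of sequences of one-stock problems. We take $r=0$; a constant rate is absorbed by replacing $b$ with $b-r\mathbf 1$ and $U(x)$ with $U(e^{rT}x)$.

**(H4)** The coefficients are constant, $\sigma$ is diagonal, $A=\prod_jA_j$, and $g(a)=\sum_jg_j(a_j)$ with $g_j(0)=0$. The one-stock profiles $\psi_j$ are positive, and $\psi_{j+1}/\psi_j$ is nonincreasing for $j<d$.

Write $v(\theta;x)$ for the value with horizon $\theta$. Let $h=T/N$. Let $\mathcal T_j\varphi$ be the value with horizon $h$ and terminal reward $\varphi$ when only stock $j$ is traded. The two Lie–Trotter approximations are
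$$
V_h^+=(\mathcal T_1\cdots\mathcal T_d)^NU,\qquad V_h^-=(\mathcal T_d\cdots\mathcal T_1)^NU.
$$

**Theorem 5.1.** *Assume (H1) to (H4), $r=0$ and $N\ge d$. Then, for all $x>0$,*
$$
v\big(T-(d-1)h;x\big)\le V_h^-(x)\le v(T;x)\le V_h^+(x)\le v\big(T+(d-1)h;x\big).\tag{5.1}
$$
*With $\bar\mu=\max_A\mu$, one also has*
$$
v\big(T;xe^{-(d-1)\bar\mu h}\big)\le V_h^-(x),\qquad V_h^+(x)\le v\big(T;xe^{(d-1)\bar\mu h}\big).\tag{5.2}
$$
*If $U$ is Lipschitz with constant $L$, then*
$$
0\le V_h^+(x)-V_h^-(x)\le2Lx\,e^{\bar\mu T}\sinh\big((d-1)\bar\mu h\big).
$$

*Proof.* A *schedule of length $\theta$* is a Lipschitz path $\tau=(\tau_1,\dots,\tau_d)$, with nondecreasing components, from $0$ to $\theta\mathbf 1$. It defines a market with
$$
\mu(t,a)=\sum_j\dot\tau_j(t)\big(b_ja_j+g_j(a_j)\big),\qquad\sigma(t)=\operatorname{diag}\Big(\sqrt{\dot\tau_j(t)}\,\sigma_j\Big).
$$
In this market $\Sigma(t,R)=\sum_j\tau_j(t)\psi_j(R)$. Schedules of equal length are power-equivalent, and $\tau(t)=t\mathbf 1$ has value $v(\theta;\cdot)$.

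We claim that a schedule has value at least $v(\theta;\cdot)$ if $\tau_1\ge\dots\ge\tau_d$ at all times, and at most $v(\theta;\cdot)$ if $\tau_1\le\dots\le\tau_d$ at all times.

Let $y_1\ge\dots\ge y_d$ and $R<R'$. By (H4), the ratios $q_j=\psi_j(R')/\psi_j(R)$ are nonincreasing in $j$. So there is $q>0$ with $(q_j-q)y_j\ge0$ for every $j$, and
$$
\sum_jy_j\psi_j(R')\ge q\sum_jy_j\psi_j(R).
$$
Taking $y_j=\tau_j(t_1)-t_0$ in the first case and $y_j=t_1-\tau_j(t_0)$ in the second gives (3.7). This proves the claim.

By dynamic programming (see [16]), $V_h^+$ is the value of the schedule that advances $\tau_1,\dots,\tau_d$ in turn by $h$, for $N$ rounds. It satisfies $\tau_j-h\le\tau_{j+1}\le\tau_j$. The schedule of $V_h^-$ satisfies $\tau_j\le\tau_{j+1}\le\tau_j+h$. The claim gives the two inner inequalities in (5.1).

For the outer inequalities we alter the schedules near their ends, as is done for linear product formulas in [13]. Starting from the schedule of $V_h^+$, form a new one in three stages:

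1. Move linearly from $0$ to $(0,h,\dots,(d-1)h)$.
2. Follow $\tau_j+(j-1)h$.
3. Move linearly to $(T+(d-1)h)\mathbf 1$.

Its components are nondecreasing in $j$, so its value is at most $v(T+(d-1)h;\cdot)$. Its value is at least $V_h^+$, since the investor may choose $a=0$ in the first and last stages.

Starting from the schedule of $V_h^-$, put
$$
\tau_j'=\min\big\{(\tau_j-(j-1)h)^+,\ T-(d-1)h\big\}.
$$
This schedule has length $T-(d-1)h$ and is nonincreasing in $j$. Its value is therefore at least $v(T-(d-1)h;\cdot)$. As $\dot\tau_j'\in\{0,\dot\tau_j\}$ a.e., each of its wealth processes can be reproduced under $\tau$ by setting $a_j=0$ when $\dot\tau_j'=0$. So its value is at most $V_h^-$. This proves (5.1).

Finally, every control satisfies $\mathbb E[X_{\theta+\theta'}\mid\mathcal F_\theta]\le e^{\bar\mu\theta'}X_\theta$. Jensen's inequality gives $v(\theta+\theta';x)\le v(\theta;xe^{\bar\mu\theta'})$, and (5.2) follows. If $U$ is $L$-Lipschitz, then $v(T;\cdot)$ is $Le^{\bar\mu T}$-Lipschitz, which gives the last bound. ∎

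**Remark 3.** The gap $V_h^+-V_h^-$ bounds the splitting error *a posteriori*, with no additional term and no dual problem. The error made in discretizing the one-stock operators $\mathcal T_j$ must be accounted for separately.

## 6. Examples

Unless stated otherwise, $d=1$, $b>r$, $\sigma>0$ and $A=[\underline a,\bar a]$ with $\underline a\le0<\bar a$.

### Example 1: Merton problem with a leverage bound

Let $g=0$ and $m=(b-r)/\sigma^2$. This is the market of the first test in [17], with the bounded control set used there, but with time-dependent coefficients. Here $a^*=\min\{\bar a,m/R\}$. For $R<R'$,
$$
\Big(\frac{\psi(t,R')}{\psi(t,R)}\Big)^{1/2}=\min\Big\{1,\ \max\Big\{\frac R{R'},\frac{m(t)}{\bar aR'}\Big\}\Big\}.
$$
This is nondecreasing in $m$, and strictly increasing for $m\in[\bar aR,\bar aR']$. Theorem 4.3 gives the following rule.

**Corollary 6.1.** *This market is best among its rearrangements for every utility if and only if $m$ is nonincreasing outside a null set. It is worst if and only if $m$ is nondecreasing outside a null set. The order is irrelevant for every utility if and only if $m$ is a.e. constant.*

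Thus, at a constant premium, all investors want the calm periods first. At constant volatility, they want the high premiums first.

It also follows that power utilities do not suffice to rank markets. Take two periods with $m_{\mathrm I}>m_{\mathrm{II}}$. By Remark 2, some investor strictly prefers $(\mathrm I,\mathrm{II})$. Now raise $r$ and $b$ by the same small constant in the market $(\mathrm{II},\mathrm I)$. Every power investor strictly prefers the modified market, while this investor still prefers $(\mathrm I,\mathrm{II})$.

For several independent stocks with box constraints, $g=0$, $r=0$ and $b_j,\sigma_j,\bar a_j>0$, the same formula verifies (H4). One only has to label the stocks so that $b_j/(\sigma_j^2\bar a_j)$ is nonincreasing.

### Example 2: Price pressure

Let $g(t,a)=-\beta(t)a^2/2$ with $\beta>0$, a friction of the large investor type [4]. Suppose that $(b-r)/\beta\le\bar a$. Then $a^*=(b-r)/(\beta+R\sigma^2)$, and
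$$
\Big(\frac{\psi(t,R')}{\psi(t,R)}\Big)^{1/2}=\frac{\beta/\sigma^2+R}{\beta/\sigma^2+R'}.
$$
This is strictly increasing in $\beta/\sigma^2$. Corollary 6.1 therefore holds with $\beta/\sigma^2$ in place of $m$, and the risk premium does not enter the ranking.

Frictions of different types may admit no common ranking. Take $A=[0,1]$, $r=0$ and $b=\sigma=1$, with $g=0$ in period I and $g=-a^2/2$ in period II. Then
$$
(\psi_{\mathrm{II}}/\psi_{\mathrm I})^{1/2}=\max\{1,R\}/(1+R),
$$
which is not monotone. By Remark 2, each of the two orders is strictly preferred by some investor.

## 7. Conclusion and perspectives

Under (H1) to (H3), the order of market conditions matters for some investor unless the variance profile has product form. Log-submodularity of this profile identifies exactly the orders that all investors prefer. Under (H4), the same comparison gives two-sided splitting bounds of order one.

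For two arbitrary power-equivalent markets, our conditions do not coincide. The inequality $\Phi_0\le\Phi_1$ is sufficient for dominance, while (4.2) shows that the corresponding inequality between exponential moments is necessary. We have not determined the exact condition. It also remains open whether the Markov chain schemes of [17] preserve the ordering at a fixed step size.

## Appendix A. Smoothing of the coefficients

**Lemma A.1.** *The functions in (3.9) satisfy $\int E_i^\varepsilon\,dt\to0$ as $\varepsilon\to0$.*

*Proof.* We omit the index $i$. By (3.8), the derivatives $\partial_k\Phi^\varepsilon$ are uniformly bounded and converge in $L^1(J\times[0,1])$ to $\partial_k\Phi$, of which we fix a bounded Borel version. Since $\Phi^\varepsilon$ and $\Phi$ vanish at $k=0$, also $\int_J\max_k|\Phi^\varepsilon-\Phi|\,dR\to0$.

By Gronwall's lemma, the flows satisfy $K^\varepsilon\to K$ uniformly. Moreover, $K^\varepsilon(\cdot,R)$ and $K(\cdot,R)$ are bi-Lipschitz, uniformly in $\varepsilon$ and $R\in J$.

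The composition operators $f\mapsto f(R,K^\varepsilon(c,R))$ are therefore uniformly bounded on $L^1$. They converge on continuous functions, hence on all of $L^1$. It follows that
$$
K_c^\varepsilon(c,R)=\exp\int_1^R\partial_k\Phi^\varepsilon(R',K^\varepsilon(c,R'))\,dR'
$$
converges in $L^1([0,1];C(J))$ to
$$
\kappa(c,R):=\exp\int_1^R\partial_k\Phi(R',K(c,R'))\,dR'.
$$
In particular, $K(c,R)=\int_0^c\kappa(c',R)\,dc'$.

By (3.2) and a change of variables, for a.e. $t$,
$$
\psi(t,R)=S(R)\,\kappa(c(t),R)\,\dot c(t).
$$
This holds first for rational $R\in J$, and then for all $R\in J$ by continuity. Using $F_R=-\psi/2$ and (3.3), we conclude that
$$
\int_0^TE^\varepsilon\,dt\le\frac12\int_0^1\!\!\int_J\big|S\kappa-S^\varepsilon K_c^\varepsilon\big|\,dR\,dc\longrightarrow0.\qquad∎
$$
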